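# A short proof of the interval dynamic programming guarantee for optimal power flow on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal power flow (OPF) is NP-hard even on trees. Dvijotham, Chertkov, Van Hentenryck, Vuffray and Misra proposed an interval dynamic program for trees of maximum degree 3 with bounded data, voltages bounded away from zero and piecewise-linear costs. Their main theorem promises cost at most the optimum and constraint violation $O(\epsilon)$, after $O(n\epsilon^{-5})$ calls to a local relaxation routine. We prove these three guarantees, under the same assumptions, from one rounding inequality and one count of lattice points. The original pseudocode needs repair: we discretize the flows at the leaves and keep one message entry per cell. The cost and violation guarantees then hold for every admissible routine. The runtime bound is proved for a closed-form routine, and it covers all arithmetic as well as the calls. A choice of routine is needed, since computing the messages of an arbitrary black-box routine can take $\Omega(\epsilon^{-7})$ calls.

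**Keywords** Power Systems · Graphical Models · Dynamic Programming

## 1 Introduction

In this paper, we revisit a message-passing method for operating a power distribution network. The operator chooses how much each generator produces and each flexible load consumes, and so faces the Optimal Power Flow (OPF) problem:

$$
\begin{aligned}
\text{minimize}\quad&\text{total cost of the power injections}\\
\text{subject to}\quad&\text{power flow equations, and limits on injections, voltages and flows.}
\end{aligned}
$$

Distribution networks are usually trees, but the equations are nonlinear and the problem is NP-hard on trees too [10]. Convex relaxations are exact under additional conditions [6]. They also lead to an approximation scheme for discrete demands when the number of lines is fixed [9].

Dvijotham et al. [5] avoid these conditions by cutting the state space into cells of width $\epsilon$ and running dynamic programming (DP) over the cells. Their main result [5, Theorem 2] concerns trees of maximum degree 3 with $n+1$ buses, bounded data, voltages bounded away from zero and piecewise-linear costs. It states that $O(n\epsilon^{-5})$ calls to a local routine, PropBound, produce a point with constraint violation $O(\epsilon)$ and cost at most the optimum. Their argument builds PropBound from convex envelopes and second-order cone programs. It then counts calls by eliminating four of nine variables from a nonlinear system.

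We reach the same three guarantees by rounding the power that each line *delivers to its parent* to a common lattice. Once the parent's voltage is fixed, the children that agree with it affect the parent only through a sum of lattice points. This sum takes $O(\epsilon^{-2})$ values, and only the cheapest way to obtain each value matters. The proof becomes simpler in three ways:

- It uses no convex envelopes or cone programs. PropBound inspects the corners of a few rectangles, and one inequality proves it valid.
- It neither inverts a nonlinear equation nor estimates the size of a solution set. The exponent is $5=1+2+2$, for one voltage and two complex powers.
- It treats the leaves, the interior buses and the root by a single rule.

On the other hand, the theorem cannot be proved for the pseudocode of [5] exactly as printed. We partition the flows at the leaves, without which the violation need not tend to zero. We also keep one entry per cell, as the analysis in [5] assumes. Finally, our runtime bound is for our own implementation of PropBound, and we do not claim it for the cone-programming one. Section 5 shows that no such bound holds for computing the messages of an arbitrary implementation. All references to [5] are to its arXiv version.

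The model, the specification of PropBound and the DP over cells are due to [5], and are developed further in [4]. The closest other work is that of Bienstock and Muñoz [3], who round variables and relax constraints to obtain linear programs for network problems of bounded treewidth. Their network theorem is more general, but is stated with an unspecified constant in the exponent and a tolerance in the objective. Rounding followed by tree DP also appears in graphical games [8]. Keeping the best partial solution for each value of a sum is the classical knapsack device [2, 7], and pruned DP messages were used for generator dispatch in [11]. Our contribution is to show that these elementary tools suffice for the guarantees of [5].

Section 2 states the problem and Section 3 puts it in local form. Section 4 presents the algorithm and the theorem. Section 5 explains the repairs on an example, and Section 6 concludes. The proofs are in the Appendix and use no result of the cited papers.

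## 2 Background

We identify $\mathbb C$ with $\mathbb R^2$, write $\mathbf j=\sqrt{-1}$, and let $\|\cdot\|$ be the maximum norm on real coordinates. A minimum over the empty set is $\infty$. Arithmetic operations, comparisons, rounding to an integer and array accesses have unit cost.

### 2.1 Power Flow on a Tree

The buses $0,\dots,n$, with $n\ge1$, form a tree rooted at $0$, and $\mathcal C(i)$ is the set of children of $i$. Throughout, the maximum degree is at most 3, so $|\mathcal C(i)|\le3$.

The *state* of bus $i$ is $\beta_i=(v_i,S_i)$, where $v_i$ is the squared voltage magnitude and $S_i=P_i+\mathbf jQ_i$ is the power sent towards the parent. The *injection* at bus $i$ is $s_i=p_i+\mathbf jq_i$. The line from bus $k$ to its parent has impedance $z_k=r_k+\mathbf jx_k$. At the parent's end of this line, the received power and the squared voltage are

$$
R_k(\beta_k)=S_k-z_k\frac{|S_k|^2}{v_k},\qquad
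W_k(\beta_k)=v_k-2(r_kP_k+x_kQ_k)+|z_k|^2\frac{|S_k|^2}{v_k}.
$$

The branch flow equations [1], as used in [5, (4)], are

$$
S_i=s_i+\sum_{k\in\mathcal C(i)}R_k(\beta_k),\qquad v_i=W_k(\beta_k)\quad(k\in\mathcal C(i)).\tag{1}
$$

### 2.2 The OPF Problem

For $i\ge1$, the limits on $v_i,P_i,Q_i$ define a nonempty closed box $\mathcal X_i\subset\mathbb R^3$. At the root, $\mathcal X_0=\{(v^{\rm ref},0)\}$. Given injection domains $D_i\subseteq\mathbb C$ and costs $c_i$, the problem is

$$
\mathrm{OPT}=\min\Big\{\sum_{i=0}^nc_i(s_i):\ \beta_i\in\mathcal X_i,\ s_i\in D_i\text{ and (1) hold for }i=0,\dots,n\Big\}.\tag{2}
$$

**Assumption 1** Each $D_i$ is a finite union of closed axis-parallel rectangles, called *pieces*, and $c_i$ is given by an affine function on each piece. Where pieces overlap, the smallest value applies.

**Assumption 2** There is $M\ge1$ such that:

1. $\mathcal X_k\subseteq K:=[1/M,M]\times[-M,M]^2$ and $|z_k|\le M$ for $k=1,\dots,n$.
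2. Every $D_i$ has at most $M$ pieces.

These are the assumptions of [5], without its bound on the size of the pieces. In particular, the root injection may be unconstrained. The cost coefficients are arbitrary.

## 3 OPF in Local Form

The *residual* at bus $i$, for states $\beta$ and an injection $s$, is

$$
\rho_i(\beta,s)=\max\Big\{\Big\|S_i-s-\sum_{k\in\mathcal C(i)}R_k(\beta_k)\Big\|,\ \max_{k\in\mathcal C(i)}|v_i-W_k(\beta_k)|\Big\}.\tag{3}
$$

At a leaf, only the first term is present. The residual is the largest error in the equations (1) at bus $i$, so these equations say that $\rho_i(\beta,s_i)=0$. It involves only the states of $i$ and its children. This is the tree-structured graphical model of [5].

## 4 A Finite Algorithm based on Rounded Deliveries

Fix $0<\epsilon<1$, and set

$$
L=11M^6,\qquad\delta=2L\epsilon.
$$

### 4.1 Interval Dynamic Programming

Cut each side of $\mathcal X_i$ into at most $\lceil2M/\epsilon\rceil$ closed intervals of length at most $\epsilon$. The products of these intervals are the *cells* of bus $i$. The root has the single cell $\mathcal X_0$. We write $\operatorname{mid}(I)$ for the midpoint of a cell $I$.

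A *selection* $J=(I_k)$ at bus $i$ assigns a cell to each child in some subset of $\mathcal C(i)$. It is *full* if the subset is all of $\mathcal C(i)$. The notation $\beta\in(I_i,J)$ means that the states of $i$ and its children lie in the given cells.

**Definition 1** An *interval relaxation* PropBound takes a bus $i$, a cell $I_i$ and a full selection $J$. It either rejects or returns an injection $s\in D_i$. For a constant $\eta$ depending only on $M$, it satisfies:

- **(R1)** If it returns $s$, then $\rho_i(\beta,s)\le\eta\epsilon$ for some $\beta\in(I_i,J)$.
- **(R2)** If $\rho_i(\beta,s')=0$ for some $\beta\in(I_i,J)$ and $s'\in D_i$, then it returns an $s$ with $c_i(s)\le c_i(s')$.

We put $H_i(I_i,J)=c_i(s)$ if $s$ is returned, and $H_i(I_i,J)=\infty$ on rejection.

This is Definition 5 of [5], applied to cells. That definition also outputs a sub-box of $I_i$, which we take to be empty on rejection and all of $I_i$ otherwise.

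The *messages* are defined from the leaves upwards by

$$
\kappa_i(I_i)=\min_{J\text{ full}}\big[H_i(I_i,J)+\kappa(J)\big],\qquad
\kappa(J)=\sum_{I_k\in J}\kappa_k(I_k).\tag{4}
$$

At a leaf, the only selection is the empty one. With each finite value we store a minimizing selection and the injection returned for it.

If $\kappa_0(\mathcal X_0)=\infty$, the DP reports infeasibility. Otherwise it follows the stored selections down from the root, obtaining a cell $I_i^*$ and an injection $s_i^*$ at every bus. Its output consists of the states $\beta_i^*=\operatorname{mid}(I_i^*)$ and the injections $s_i^*$.

### 4.2 Implementing the Operators

#### 4.2.1 The Relaxation

Let $T_k(I_k)$ be a point of the lattice $\epsilon\mathbb Z^2$ nearest to $R_k(\operatorname{mid}(I_k))$. The *delivery* of a selection is $T(J)=\sum_{I_k\in J}T_k(I_k)$. For $\operatorname{mid}(I_i)=(v,S)$ and full $J$, define the *rounded residual*

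$$
\hat\rho_i(I_i,J,s)=\max\Big\{\|S-s-T(J)\|,\ \max_{k\in\mathcal C(i)}|v-W_k(\operatorname{mid}(I_k))|\Big\}.\tag{5}
$$

Our PropBound is the following rule:

$$
\text{return a cheapest }s\in D_i\text{ with }\hat\rho_i(I_i,J,s)\le\delta,\text{ and reject if there is none.}\tag{6}
$$

If a voltage term in (5) exceeds $\delta$, the rule rejects. Otherwise $s$ ranges over the part of $D_i$ in the square of half-side $\delta$ centered at $S-T(J)$. This square meets each piece in a rectangle or not at all, and an affine function on a bounded rectangle is minimized at a corner. A call therefore takes $O(M)$ operations.

#### 4.2.2 The Update

Given a list of selections, the operator $\operatorname{Prune}$ keeps one selection of least $\kappa$ for each delivery that occurs in the list.

**Algorithm 1** (DP update at bus $i$). For each voltage interval $V$ of bus $i$, with midpoint $v$:

1. Let $\Lambda$ contain only the empty selection.
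2. For each $k\in\mathcal C(i)$ in turn, set
$$
\begin{aligned}
\Lambda_k&\leftarrow\operatorname{Prune}\{\text{cells }I_k\text{ of }k:\ |v-W_k(\operatorname{mid}(I_k))|\le\delta\},\\
\Lambda&\leftarrow\operatorname{Prune}(\Lambda\times\Lambda_k).
\end{aligned}
$$
3. For each cell $I_i$ with voltage interval $V$, set
$$
\kappa_i(I_i)\leftarrow\min_{J\in\Lambda}\big[H_i(I_i,J)+\kappa(J)\big].
$$

### 4.3 Analysis of the Algorithm

The only estimate we need is the following.

**Lemma 1** *Suppose that Assumption 2 holds and the maximum degree is at most 3. For every cell $I_i$, full selection $J$, $\beta\in(I_i,J)$ and $s\in\mathbb C$,*

$$
|\rho_i(\beta,s)-\hat\rho_i(I_i,J,s)|\le\delta.\tag{7}
$$

*If Assumption 1 also holds, rule (6) is therefore an interval relaxation with $\eta=4L$.*

The proof is in Appendix A.1.

**Theorem 1 (Approximate optimality)** *Suppose that Assumptions 1 and 2 hold, the tree has maximum degree at most 3, and $0<\epsilon<1$. Run the DP with rule (6) as PropBound and Algorithm 1 as the update. It reports infeasibility only if (2) is infeasible. Moreover, there are constants $\zeta,\zeta'$ depending only on $M$ such that:*

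1. Approximation guarantee: *The output has $\beta_i^*\in\mathcal X_i$ and $s_i^*\in D_i$ for all $i$, and satisfies every equation in (1) to within $\zeta\epsilon$.*
2. Runtime bound: *The number of calls to PropBound, and also the total number of operations, is at most $n\zeta'\epsilon^{-5}$.*
3. Optimality guarantee: *The output has $\sum_{i=0}^nc_i(s_i^*)\le\mathrm{OPT}$.*

*All conclusions except the runtime bound hold for the DP (4) with any interval relaxation.*

The proof is in Appendix A.2.

**Remark 1** The piecewise-linear structure is used only to evaluate (6). The two guarantees and the bound on calls hold for any domains and costs for which a cheapest injection in a given square can be found.

## 5 An Illustration on Four Buses

This section explains our departures from [5]. It is not used in the proof of Theorem 1.

Algorithm 2 of [5] appends a message entry for every accepted triple of boxes, whereas the analysis in [5, Appendix A.5] bounds the number of entries by the number of cells. Recursion (4) is the version with one entry per cell. The other two departures can be seen on one example.

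Let bus 1 be the only child of the root, and let its children be the leaves 2 and 3. For $k=1,2,3$, take

$$
z_k=0,\qquad\mathcal X_k=[1,2]\times[-2,2]^2,\qquad D_k=[0,\tfrac12]^2,\qquad c_k(s_k)=p_k.
$$

At the root, take $v^{\rm ref}=1$, $D_0=[-\frac12,0]^2$ and $c_0=0$. All assumptions of [5] hold with $M=2$. Unit voltages with zero flows and injections are feasible.

**Proposition 1** *On this instance:*

1. *With the leaf update printed in [5, Algorithm 3], any output violates the power balance at bus 2 by at least $\frac14$, for every $\epsilon$.*
2. *Let $\epsilon\le\frac1{36}$. Suppose a deterministic method accesses PropBound only by calling it, and computes the messages (4) for every interval relaxation with $\eta=6$. Then it makes at least $2^{-8}\epsilon^{-7}$ calls in the worst case.*

The proof is in Appendix A.3. The two extra powers of $1/\epsilon$ come from the injection. The count in [5] needs the injection to lie in a set of width $O(\epsilon)$, but the pieces do not shrink with $\epsilon$. Algorithm 1 avoids these two powers by pruning the children's selections before it considers the injection.

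## 6 Conclusions

On trees of maximum degree 3 satisfying Assumptions 1 and 2, the three guarantees of [5] follow from inequality (7) and knapsack-style pruning. Our constants are worst-case bounds, and the convex envelopes and bound tightening of [5] may well be tighter in practice. We leave two questions open:

(1) Can pruning be combined with the shrinking of cells without losing the guarantees?

(2) The merging of children is a two-dimensional min-plus convolution for each voltage. Can its structure be used to lower the exponent 5?

## A Appendix

### A.1 Proof of Lemma 1

On the convex set $K$, the function $(P^2+Q^2)/v$ is at most $2M^3$, and each of its three partial derivatives is at most $2M^4$ in absolute value. Hence $\|R_k\|\le M+2M^4\le L$ on $K$, and both $R_k$ and $W_k$ are Lipschitz on $K$ with constant $1+4M+6M^6\le L$.

We pass from (3) to (5) by moving each state to the midpoint of its cell and then rounding at most three received powers. Each move and each rounding has size at most $\epsilon/2$. Every term of the maximum thus changes by at most

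$$
(1+3L+3)\,\epsilon/2\le\delta,
$$

which proves (7).

By (7), $\hat\rho_i\le\delta$ implies $\rho_i\le2\delta=4L\epsilon$, which gives (R1). Likewise, $\rho_i(\beta,s')=0$ implies $\hat\rho_i(I_i,J,s')\le\delta$. So $s'$ is a candidate in (6), which gives (R2). ∎

### A.2 Proof of Theorem 1

We first prove claims 1 and 3 for recursion (4) with any interval relaxation. We then show that, for rule (6), Algorithm 1 evaluates (4) exactly within the stated time.

*Proof of 1.* By construction, $\beta_i^*\in\mathcal X_i$ and $s_i^*\in D_i$. Fix $i$. By (R1), the chosen cells of $i$ and its children contain states $\beta$ with $\rho_i(\beta,s_i^*)\le\eta\epsilon$. The same cells contain the output states. Applying (7) to $\beta$ and to $\beta^*$ gives

$$
\rho_i(\beta^*,s_i^*)\le\eta\epsilon+2\delta=(\eta+4L)\epsilon.
$$

*Proof of 3.* Let $(\beta,s)$ be feasible for (2), and choose a cell $I_i\ni\beta_i$ at every bus. By (R2) and (4),

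$$
\kappa_i(I_i)\le c_i(s_i)+\sum_{k\in\mathcal C(i)}\kappa_k(I_k).
$$

Induction from the leaves gives $\kappa_0(\mathcal X_0)\le\sum_ic_i(s_i)$. In particular, the DP does not report infeasibility. For the cells $I_i^*$ and injections $s_i^*$, the displayed relation holds with equality. Hence

$$
\sum_ic_i(s_i^*)=\kappa_0(\mathcal X_0)\le\sum_ic_i(s_i).
$$

Minimizing over feasible points proves the claim. If there are none, then $\mathrm{OPT}=\infty$ and the claim is trivial.

*Proof of 2.* Fix a bus $i$ and a voltage interval with midpoint $v$. Call a selection *compatible* if all its cells pass the test in step 2. Rule (6) rejects every incompatible full selection. On compatible ones, $H_i(I_i,J)$ depends on $J$ only through $T(J)$.

Step 2 maintains the following property: every compatible selection for the children processed so far has a representative in $\Lambda$ with the same $T$ and no larger $\kappa$. This is true initially. Since $T$ and $\kappa$ are additive, it survives each new child: given $(J,I_k)$, replace $J$ by its representative in $\Lambda$, then $I_k$ by its representative in $\Lambda_k$, and then the pair by the one that Prune keeps. Step 3 therefore computes the minimum in (4).

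It remains to count. Put $N=7L/\epsilon$. Each side of each $\mathcal X_i$ has at most $N$ intervals. Every delivery is a point of $\epsilon\mathbb Z^2$ of norm at most $3(L+\epsilon/2)$, so each of its coordinates takes at most $6L/\epsilon+4\le N$ values. A pruned list thus has at most $N^2$ entries, and Prune is a single pass using an array of that size.

For each of its at most $N$ voltage intervals, a bus scans at most $3N^3$ cells, forms at most $3N^2\cdot N^2$ pairs, and makes at most $N^2\cdot N^2$ calls. The whole tree needs at most

$$
(n+1)N^5\le2(7L)^5\,n\,\epsilon^{-5}
$$

calls and $O(MnN^5)$ operations, including $O(n)$ for the downward pass. ∎

### A.3 Proof of Proposition 1

*Proof of 1.* The printed leaf update subdivides only the voltage. Every entry at bus 2 therefore has flow box $[0,\frac12]^2$, and its stored cheapest injection has $p_2=0$. The output takes the midpoint $P_2=\frac14$, whereas (1) requires $P_2=p_2$.

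*Proof of 2.* Consider the exact relaxation. It returns a cheapest injection that has zero residual at some point of the given cells, and rejects if there is none.

Call a triple $(I_1,I_2,I_3)$ *good* if it contains states with

$$
v_1=v_2=v_3\in[1,2],\qquad S_2,S_3\in[0,\tfrac12]^2,\qquad S_1-S_2-S_3\in[\tfrac14,\tfrac12]^2.
$$

The vectors $(v_1,S_1,S_2,S_3)$ so described fill a set of volume $2^{-8}$ in $\mathbb R^7$, and one triple covers volume at most $\epsilon^7$. So there are at least $2^{-8}\epsilon^{-7}$ good triples. Each gives a finite term in (4).

At a leaf, a finite $\kappa_k(I_k)$ lies in the $P$-interval of $I_k$. At bus 1, the returned $p_1$ equals $P_1-P_2-P_3$ at some point of the triple. Every finite term $p_1+\kappa_2(I_2)+\kappa_3(I_3)$ is thus within $5\epsilon/2$ of the $P$-coordinate of $\operatorname{mid}(I_1)$. Consequently, it exceeds $\kappa_1(I_1)$ by at most $5\epsilon$.

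On a good triple, the returned $p_1$ is at least $\frac14-3\epsilon\ge6\epsilon$. Lowering it by $6\epsilon$ on that triple alone keeps the injection in $D_1$ and gives another interval relaxation with $\eta=6$. This change strictly decreases $\kappa_1(I_1)$. A method that is correct for both relaxations must therefore query that triple when run with the exact one. This applies to every good triple. ∎
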